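# Distributed Nash equilibrium seeking by gossip: A short pathwise convergence proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salehisadaghiani and Pavel (2016a) showed that an asynchronous gossip algorithm converges almost surely to the Nash equilibrium (NE) of a strictly monotone convex game with compact action sets and Lipschitz gradients. The communication graph is connected and undirected, and each player's step size is the reciprocal of that player's update count. This paper gives a short, self-contained proof of their theorem. Probability enters only through the strong law of large numbers for edge counts. The proof needs the gradients only to be continuous, and it covers every schedule in which each edge has a positive limiting frequency.

*Keywords:* Nash equilibrium seeking; Gossip algorithms; Pathwise convergence

## 1. Introduction

In a game played over a network, a player's cost may depend on actions that the player cannot observe. In the algorithm of Salehisadaghiani and Pavel (2016a), each player keeps an estimate of every action. When two neighbors meet, they average their estimates and each takes a projected gradient step. The main result of that paper, its Theorem 2, is almost sure (a.s.) convergence to the NE for diminishing step sizes.

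Our aim is to prove that theorem by elementary means, with no added hypothesis.

*Literature review.* The original proof builds on the gossip method for aggregative games of Koshal, Nedić, and Shanbhag (2012, 2016). It introduces an intermediary variable and the network average of the estimates. It then combines a spectral bound on the gossip matrices, an a.s. error rate for the random step sizes (Nedić, 2011), and six applications of a supermartingale convergence lemma. The extensions to directed graphs and to graphical games follow the same plan (Salehisadaghiani & Pavel, 2016b, 2017).

The closest deterministic analysis known to us is that of Zhu, Zhang, You, and Başar (2021). It concerns a different algorithm for aggregative games, in which players exchange counters to balance their steps. It requires bounded activation intervals and Lipschitz gradients.

Our proof draws on three known ideas.

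- Step sizes indexed by local counters give all components asymptotically the same total step. This is due to Borkar (1998); see also Yu, Wan, and Sutton (2024).
- Two-way averaging contracts by a fixed factor once information has crossed the network, however long that takes (Blondel, Hendrickx, Olshevsky, & Tsitsiklis, 2005; Lorenz, 2005). We apply this with the true action as a moving leader, a viewpoint used for games by Ye and Hu (2017).
- A cluster point can be ruled out by showing that a Lyapunov function drops near it. This appears in Nurminskii (1972) and in the limit-set approach to stochastic approximation (Benaïm, 1996).

The forms of these ideas that we need are all proved below.

*Contributions.* We study the algorithm on windows of iterations $e^{-h}n\le k<n$, with $h>0$ small and $n$ large. In such a window every edge is used, and the step sizes of every player add up to $h+o(1)$. Two inequalities then compare the ends of a window, one for the estimation error and one for the distance to the NE. Taking upper limits finishes the proof.

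The second inequality involves only one window at a time, so the estimation errors need only tend to zero. The earlier proofs need them to be summable in a suitable sense, which accounts for most of their work. Our argument uses no conditional expectations, martingales, matrices or rate estimates. It also weakens two hypotheses: Lipschitz continuity becomes continuity, and independent random gossip becomes any schedule with positive limiting edge frequencies.

Section 2 states the problem and Section 3 describes the algorithm. Convergence is proved in Section 4 and Appendix A. Section 5 discusses the scope of the result, and Section 6 concludes.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $|S|$ for the size of a finite set $S$. The Euclidean projection onto a closed interval $I$ is $T_I$, and $\operatorname{dist}(\cdot,I)$ is the distance to $I$.

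## 2. Problem statement

The players $V=\{1,\dots,N\}$, $N\ge2$, are the vertices of a communication graph $G_C(V,E_C)$. Player $i$ chooses $x_i\in\Omega_i\subset\mathbb R$ and pays $J_i(x_i,x_{-i})$, where $x_{-i}$ lists the other actions. Let $\Omega=\prod_{i\in V}\Omega_i$.

**Assumption 1.** $G_C$ is undirected and connected.

**Definition 1.** A point $x^*\in\Omega$ is a NE if, for each $i\in V$, the action $x_i^*$ minimizes $J_i(\cdot,x^*_{-i})$ over $\Omega_i$.

**Assumption 2.** Each $\Omega_i$ is a non-empty compact interval. Each $J_i$ is continuous on $\Omega$, and is convex and continuously differentiable in $x_i$.

Let $F_i(x)=\nabla_{x_i}J_i(x)$ and $F=[F_1,\dots,F_N]^T$.

**Assumption 3.** $(F(x)-F(y))^T(x-y)>0$ for all distinct $x,y\in\Omega$.

**Assumption 4.** $F$ is continuous on $\Omega$.

Assumptions 1–3 are those of Salehisadaghiani and Pavel (2016a). Their fourth assumption is that $F_i$ is Lipschitz in $x_i$ and in $x_{-i}$, with constants $\sigma_i$ and $L_i$. It gives $|F_i(x)-F_i(y)|\le\sigma_i|x_i-y_i|+L_i\|x_{-i}-y_{-i}\|$, and so implies ours. By compactness, there is $C>0$ with

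$$|F_i(x)|\le C\qquad\forall x\in\Omega,\ \forall i\in V.\tag{1}$$

A game with non-empty compact convex action sets and continuous costs, each convex in the player's own action, has a NE (Rosen, 1965, Theorem 1). We fix one and call it $x^*$.

**Lemma 1.** *Under Assumptions 2 and 3,*

$$F(y)^T(y-x^*)>0\qquad\forall y\in\Omega,\ y\ne x^*.\tag{2}$$

**Proof.** Since $x_i^*$ minimizes $J_i(\cdot,x_{-i}^*)$ on an interval, $F_i(x^*)(y_i-x_i^*)\ge0$. Sum over $i$ and add $(F(y)-F(x^*))^T(y-x^*)>0$. ■

The NE is unique, because any other NE $y$ would satisfy $F(y)^T(x^*-y)\ge0$, contrary to (2).

## 3. Asynchronous gossip-based algorithm

We restate the algorithm of Salehisadaghiani and Pavel (2016a), numbering the iterations $k=1,2,\dots$. Player $i$ stores a temporary estimate $\tilde x^i(k)$ of the action vector. Its $i$th entry is the player's true action, $\tilde x_i^i(k)=x_i(k)$.

1–***Initialization Step***

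Each player $i$ chooses any $\tilde x^i(1)\in\Omega$.

2–***Gossiping Step***

At iteration $k$, the two ends $i_k,j_k$ of one edge are *active*. For $i,l\in V$, set

$$\hat x^i_l(k)=\begin{cases}\tfrac12\big(\tilde x^{i_k}_l(k)+\tilde x^{j_k}_l(k)\big),& i\text{ active and }l\ne i,\\[2pt] \tilde x^i_l(k),&\text{otherwise.}\end{cases}\tag{3}$$

In particular, $\hat x^i_i(k)=x_i(k)$.

3–***Local Step***

Each player $i$ sets

$$x_i(k+1)=T_{\Omega_i}\big[x_i(k)-\alpha_{k,i}F_i(\hat x^i(k))\big],\qquad \tilde x^i_l(k+1)=\hat x^i_l(k)\quad(l\neq i),\tag{4}$$

with

$$\alpha_{k,i}=\begin{cases}1/\nu_k(i),& i\text{ active},\\ 0,&\text{otherwise.}\end{cases}\tag{5}$$

Here $\nu_k(i)$ counts the iterations among $1,\dots,k$ at which $i$ is active. Averaging and projection keep all estimates in $\Omega$.

In the *random gossip model* of the original paper, the pairs $(i_k,j_k)$ are independent. Player $i_k$ is uniform on $V$, and player $i$ contacts each neighbor $j$ with probability $p_{ij}>0$. We need just one property of this model.

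**Definition 2.** For real $t>0$, let $c_{ij}(t)$ count the iterations $k<t$ with $\{i_k,j_k\}=\{i,j\}$. The schedule $\{(i_k,j_k)\}$ is *regular* if, for every edge $\{i,j\}$, the ratio $c_{ij}(t)/t$ has a limit $q_{ij}>0$ as $t\to\infty$.

By the strong law of large numbers, the random gossip schedule is a.s. regular, with $q_{ij}=(p_{ij}+p_{ji})/N$. All remaining arguments are deterministic.

For $h>0$ and real $t>0$, define the window

$$K_h(t)=\{k\in\mathbb N:\ e^{-h}t\le k<t\}.$$

**Lemma 2.** *Let Assumptions 1, 2 and 4 hold, let the schedule be regular, and fix $h>0$.*

(i) *For all large $t$, every edge is used at some iteration in $K_h(t)$.*

(ii) *For each $i\in V$, as $t\to\infty$,*

$$\sum_{k\in K_h(t)}\alpha_{k,i}\to h,\qquad\sum_{k\in K_h(t)}\alpha_{k,i}^2\to0.$$

(iii) *For all large integers $n$ and all $k\in K_h(n)$, we have $\|x(k)-x(n)\|_\infty\le2Ch$.*

**Proof.** (i) Edge $\{i,j\}$ is used $c_{ij}(t)-c_{ij}(e^{-h}t)\sim q_{ij}(1-e^{-h})t$ times in the window.

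(ii) Player $i$ is active $c_i(t)=\sum_jc_{ij}(t)\sim p_it$ times before $t$. The sum is over the neighbors of $i$, and $p_i=\sum_jq_{ij}>0$. Put $A=c_i(e^{-h}t)$ and $B=c_i(t)$, so that $A\to\infty$ and $B/A\to e^h$. The non-zero steps of player $i$ in the window are exactly $\frac1{A+1},\dots,\frac1B$. Their sum lies between $\ln\frac{B+1}{A+1}$ and $\ln\frac BA$, and the sum of their squares is at most $1/A$.

(iii) Projections are non-expansive, so (1) and (4) give $|x_i(k+1)-x_i(k)|\le C\alpha_{k,i}$. Now use (ii). ■

The limit $h$ in (ii) is the same for all players, whatever their update frequencies $p_i$.

## 4. Convergence for diminishing step sizes

We first show that the estimates track the actions, and then that the actions approach $x^*$. Throughout, for an integer $n$ we write $m=\lceil e^{-h}n\rceil$. Thus $K_h(n)=\{m,\dots,n-1\}$, and $m\to\infty$ as $n\to\infty$ with $h$ fixed.

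### 4.1. Convergence of temporary estimates

**Theorem 1.** *Let Assumptions 1, 2 and 4 hold and let the schedule be regular. Then the iterates of (3)–(5) satisfy $\tilde x^i(k)-x(k)\to0$ and $\hat x^i(k)-x(k)\to0$ for every $i\in V$.*

**Proof.** See Appendix A.

### 4.2. Convergence of the actions to the NE

**Theorem 2.** *Let Assumptions 1–4 hold. For all initial estimates in $\Omega$ and every regular schedule, the actions generated by (3)–(5) satisfy $x(k)\to x^*$. In particular, $x(k)\to x^*$ a.s. in the random gossip model.*

**Proof.** We take a cluster point farthest from $x^*$ and look back over one window.

Let $D(k)=\|x(k)-x^*\|^2$ and $\bar D=\limsup_kD(k)<\infty$. By compactness, there is a subsequence of indices $n$ along which $D(n)\to\bar D$ and $x(n)\to y\in\Omega$. Then $\bar D=\|y-x^*\|^2$, so it suffices to show that $y=x^*$.

Define the continuous functions $g_i(z)=F_i(z)(z_i-x_i^*)$ on $\Omega$. The projection in (4) is non-expansive and fixes $x_i^*$. Using (1) and $\hat x_i^i(k)=x_i(k)$, we get

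$$(x_i(k+1)-x_i^*)^2\le(x_i(k)-x_i^*)^2-2\alpha_{k,i}\,g_i(\hat x^i(k))+C^2\alpha_{k,i}^2.\tag{6}$$

Fix $\varepsilon>0$. Choose $h>0$ so that $g_i(z)\ge g_i(y)-\varepsilon$ for all $i\in V$ and all $z\in\Omega$ with $\|z-y\|_\infty\le3Ch$. By Theorem 1 and Lemma 2(iii), for all large $n$ in the subsequence, all $k\in K_h(n)$ and all $i\in V$,

$$\|\hat x^i(k)-y\|_\infty\le\|\hat x^i(k)-x(k)\|_\infty+2Ch+\|x(n)-y\|_\infty\le3Ch.$$

Summing (6) over $k\in K_h(n)$ and $i\in V$ therefore gives

$$D(n)\le D(m)-2\sum_{i\in V}\big(g_i(y)-\varepsilon\big)\sum_{k\in K_h(n)}\alpha_{k,i}+C^2\sum_{i\in V}\sum_{k\in K_h(n)}\alpha_{k,i}^2.\tag{7}$$

Let $n\to\infty$ along the subsequence. Since $\limsup D(m)\le\bar D$, Lemma 2(ii) yields

$$\bar D\le\bar D-2h\sum_{i\in V}\big(g_i(y)-\varepsilon\big).$$

Hence $F(y)^T(y-x^*)=\sum_ig_i(y)\le N\varepsilon$. As $\varepsilon$ was arbitrary, $F(y)^T(y-x^*)\le0$, and Lemma 1 gives $y=x^*$.

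The last assertion follows because the random gossip schedule is a.s. regular. ■

## 5. Scope of the result

Theorem 2 contains Theorem 2 of Salehisadaghiani and Pavel (2016a). Our Theorem 1 asserts less than their Theorem 1, which concerns summability, and the proof above shows that summability is not needed. We do not give a convergence rate, and we do not treat their separate error bound for constant step sizes.

The original paper specifies the rule $\alpha_{k,i}=1/\nu_k(i)$ and relies on it in its proof. It also displays the conditions

$$\sum_k\alpha_{k,i}=\infty,\qquad\sum_k\alpha_{k,i}^2<\infty\qquad\forall i\in V.\tag{8}$$

The following example, which is not part of the proof, shows that (8) alone cannot replace that rule.

**Example 1.** Take two players joined by an edge, so that both are always active. Let $\Omega=[-1,1]^2$ and

$$J_1=\tfrac12x_1^2+4x_1x_2,\qquad J_2=\tfrac12x_2^2-4x_1x_2.$$

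Then $F(x)=(x_1+4x_2,\ x_2-4x_1)$ is linear and strongly monotone, $x^*=0$, and $C=5$ satisfies (1). Start from $x(1)=(1,1)$ and divide time into phases. In each phase a fast player uses the step $1/k$, and a slow player, who starts the phase at $\pm1$, uses $2^{-k}/10$.

The slow player moves by at most $1/2$, so the slow action keeps its sign and has modulus at least $1/2$. By (3), the fast player's estimate of it eventually has that sign and modulus at least $3/8$. From then on the fast player's gradient has constant sign and modulus at least $1/2$. The fast player therefore reaches an endpoint of $[-1,1]$ and stays there.

End the phase once this has happened and the fast steps in the phase total at least $1$. Then exchange the roles. Both step sequences satisfy (8), yet $\|x(k)-x^*\|\ge1/2$ for all $k$.

## 6. Conclusions

Under Assumptions 1–4 and with step sizes $1/\nu_k(i)$, the gossip algorithm converges to the NE along every regular schedule, and hence a.s. under random gossip. The proof consists of a harmonic sum and the two window inequalities (7) and (11). Directed communication is not covered, since Appendix A relies on both ends of an edge receiving information.

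## Appendix A

**Proof of Theorem 1.** Fix a coordinate $l\in V$ and let

$$\delta(k)=\max_{i\in V}|\tilde x^i_l(k)-x_l(k)|.$$

This sequence is bounded. By (3), $|\hat x_l^i(k)-x_l(k)|\le\delta(k)$, so it suffices to prove $\delta(k)\to0$.

Fix $h>0$. The window $K_h(n)$ splits into the $N$ consecutive windows $K_{h/N}(e^{-rh/N}n)$, $r=0,\dots,N-1$. Take $n$ so large that each of them uses every edge, by Lemma 2(i), and that Lemma 2(iii) applies. Then $x_l(k)$ lies in

$$I=[x_l(n)-2Ch,\ x_l(n)+2Ch]$$

for $m\le k\le n$. For these $k$, put $d_i(k)=\operatorname{dist}(\tilde x_l^i(k),I)$. We have $d_l(k)=0$ and $d_i(m)\le\delta(m)$.

For $m\le k<n$, inactive players keep their value of $d_i$, while

$$d_i(k+1)\le\tfrac12\big(d_{i_k}(k)+d_{j_k}(k)\big),\qquad i\in\{i_k,j_k\}.\tag{9}$$

For $i\ne l$ this follows from (3), (4) and the convexity of $\operatorname{dist}(\cdot,I)$. For $i=l$ the left side is zero. In particular, $d_i(k)\le\delta(m)$ for all $i$ and all $m\le k\le n$.

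Let $S_k$ be the set of players who have heard from $l$, directly or indirectly, since time $m$. That is, $S_m=\{l\}$, and $S_{k+1}=S_k\cup\{i_k,j_k\}$ if an active player belongs to $S_k$, while $S_{k+1}=S_k$ otherwise. We claim that, for $m\le k\le n$,

$$d_i(k)\le\big(1-2^{-|S_k|}\big)\,\delta(m)\qquad\forall i\in S_k.\tag{10}$$

This holds at $k=m$. The induction step has two cases.

- If both active players are in $S_k$, or neither is, then $S_{k+1}=S_k$ and (9) preserves the bound.
- If exactly one is in $S_k$, then $|S_{k+1}|=|S_k|+1$. By (9), both active players get the bound $\tfrac12\big(1-2^{-|S_k|}+1\big)\delta(m)=\big(1-2^{-|S_{k+1}|}\big)\delta(m)$. The other members of $S_k$ keep their earlier bound, which is at least as strong.

As long as $S_k\ne V$, some edge has exactly one end in $S_k$, by Assumption 1. Each of the $N$ windows uses every edge, so the set grows in each window until it equals $V$. Thus $S_n=V$. Since $|\tilde x^i_l(n)-x_l(n)|\le d_i(n)+2Ch$, (10) gives

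$$\delta(n)\le(1-2^{-N})\,\delta(m)+2Ch.\tag{11}$$

Letting $n\to\infty$, we find that $\bar\delta=\limsup_k\delta(k)$ satisfies $\bar\delta\le(1-2^{-N})\bar\delta+2Ch$, that is, $\bar\delta\le2^{N+1}Ch$. Since $h>0$ was arbitrary, $\bar\delta=0$. ■
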